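# Kernel Embeddings of Finitely Supported Distributions: How Many Derivatives Does Strict Positive Definiteness Give for Free?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth translation-invariant kernel that separates probability measures also separates their distributional derivatives. We ask whether strict positive definiteness, which concerns only finitely supported measures, passes to derivatives in the same way. Equivalently: if an invariant kernel can interpolate values, can it interpolate derivatives?

We answer this question on every Riemannian symmetric space. The order of the derivatives obtained for free is always 0, 1, 2, 3 or ∞. It is 0 exactly when the space splits off a line, so gradients are free everywhere else. It is ∞ exactly for flat tori and compact spaces of rank one. It is 2 for the compact irreducible spaces with restricted root system $A_2,G_2,F_4,E_6$ or $E_7$, it is 3 for those with root system $E_8$, and it is 1 in all remaining cases.

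**Keywords:** kernel mean embedding, strictly positive definite kernel, Schwartz-distributions, Hermite interpolation, symmetric spaces

## 1. Introduction

A kernel is strictly positive definite (s.p.d.) if its Gram matrices at distinct points are invertible. This makes kernel interpolation and noiseless Gaussian process regression well posed. When derivatives are observed too, the Gram matrix contains derivatives of the kernel, and its invertibility is a stronger requirement. In the language of Simon-Gabriel and Schölkopf (2018), the kernel mean embedding (KME) must then be injective over finitely supported *distributions*.

For larger supports, symmetry makes the step from measures to distributions automatic. Theorem 17 of that paper proves this for finite measures on $\mathbb R^d$. For compact supports it follows by smoothing, since a smooth average of translates of a distribution is a measure. But smoothing destroys finite support. Their Table 1 lists distributional counterparts for finite and for compactly supported measures, and none for finitely supported ones. We study this missing row:

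> *Up to which order is a smooth invariant s.p.d. kernel automatically s.p.d. over finitely supported distributions?*

Our first contribution is a localization theorem. At high frequencies, derivatives taken at different points cannot cancel, unless the points are related by a central symmetry such as the antipodal map. One proof covers compact and noncompact spaces.

Our second contribution concerns gradients. They are not free on $\mathbb R^d$, and a Euclidean factor is the only obstruction among symmetric spaces.

Our third and main contribution is the exact order on every symmetric space. On compact irreducible spaces it is governed by the invariants of the Weyl group. For instance, an s.p.d. bi-invariant kernel of sufficient smoothness always interpolates Hessians on $SU(3)$ and third derivatives on $E_8$, but may fail to interpolate Hessians on $SU(4)$.

Section 2 states the classification. Sections 3 to 5 follow the three contributions, and Section 6 discusses earlier work. Longer proofs are in Appendix A. The classical facts (B1) to (B4) that we use are stated in Appendix B.

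### 1.1. Definitions and Notations

Let $\mathcal X$ be a connected Riemannian symmetric space of positive dimension, with base point $o$. Its universal cover is $\mathbb R^a\times\mathcal X_1\times\dots\times\mathcal X_s$, with irreducible factors $\mathcal X_i=G_i/K_i$ and Cartan decompositions $\mathfrak g_i=\mathfrak k_i\oplus\mathfrak p_i$. Put $G=\mathbb R^a\times\prod G_i$ and $K=\prod K_i$. We call $\mathcal X$ *compact irreducible* if $a=0$, $s=1$ and $\mathcal X_1$ is compact. Its *type* is then its restricted root system.

The *center* $Z$ of $\mathcal X$ is an abelian Lie group that acts freely on $\mathcal X$, on the right, and commutes with $G$. It consists of the translations on a flat space, and of $\pm\mathrm{id}$ on a sphere of dimension at least two. It is compact unless $\mathcal X$ *splits off a line*, meaning that $\mathcal X$ is isometric to a product $\mathbb R\times\mathcal Y$. See (B1).

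Kernels are continuous, complex-valued and positive definite. A kernel $k$ is *invariant* if $k(gx,gy)=k(x,y)$ for $g\in G$. We write $k\in\mathscr C^{(m,m)}$ if it has continuous derivatives up to order $m$ in each argument. Let $\mathcal M_\delta^m$ be the space of finitely supported distributions of order at most $m$. If $k\in\mathscr C^{(m,m)}$, then $\mathcal H_k\hookrightarrow\mathscr C^m$ and $\mathcal M_\delta^m$ embeds into the reproducing kernel Hilbert space $\mathcal H_k$ (Simon-Gabriel and Schölkopf, 2018, Cor. 4, applied in charts), with
$$\|D\|_k^2=\iint k(x,y)\,dD(y)\,d\bar D(x).$$
We call $D$ *invisible* if $\|D\|_k=0$. The kernel is *s.p.d. over* $\mathcal M_\delta^m$ if only $0$ is invisible there.

Let $\widehat{\mathcal X}$ be the set of spherical representations of $\mathcal X$ (B2). Each has the form $\pi=e^{i\xi}\otimes\pi_1\otimes\dots\otimes\pi_s$ and has a $K$-fixed unit vector $v$. It defines a smooth feature map $v_\pi(go)=\pi(g)v$, and a character $\chi_\pi$ of $Z$ by $v_\pi(xz)=\chi_\pi(z)v_\pi(x)$. We put $\hat D(\pi)=\int v_\pi\,dD$, so that
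$$\widehat{gD}(\pi)=\pi(g)\hat D(\pi),\qquad \widehat{Dz}(\pi)=\chi_\pi(z)\hat D(\pi).\tag{1}$$
We say that $\pi$ *misses* $D$ if $\hat D(\pi)=0$. The *depth* of $\pi$ is $d(\pi)=\min_i\dim\pi_i$, with $d(\pi)=\infty$ if $s=0$. Finally, an invariant kernel has a finite positive *spectral measure* $\Lambda$:
$$k(x,y)=\int_{\widehat{\mathcal X}}\langle v_\pi(y),v_\pi(x)\rangle\,d\Lambda(\pi).\tag{2}$$

## 2. The Free Order of a Symmetric Space

Give $\mathscr C^m$ the topology of pointwise convergence of the derivatives up to order $m$. Its dual is $\mathcal M_\delta^m$. By Theorem 6 of Simon-Gabriel and Schölkopf (2018), $k$ is s.p.d. over $\mathcal M_\delta^m$ iff it is universal over this function space. This means that $\mathcal H_k$ can match any prescribed derivatives up to order $m$ at any finite set of points.

**Definition 1** *An order $m\in\mathbb N$ is* free *on $\mathcal X$ if every invariant s.p.d. kernel $k\in\mathscr C^{(m,m)}$ is s.p.d. over $\mathcal M_\delta^m$.*

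**Theorem 2 (Free Order)** *An order $m$ is free on $\mathcal X$ iff $m\le m(\mathcal X)$, where $m(\mathcal X)$ is given by Table 1. If $m(\mathcal X)$ is finite, some infinitely differentiable invariant s.p.d. kernel fails at order $m(\mathcal X)+1$.*

| Space | $m(\mathcal X)$ | Examples | Proof |
|---|---|---|---|
| splits off a line | 0 | $\mathbb R^d$, positive definite matrices | Prop. 6 |
| flat torus | ∞ | periodic kernels | Prop. 7 |
| compact irreducible, rank one | ∞ | spheres, projective spaces, $SO(3)$ | Prop. 11 |
| compact irreducible, type $E_8$ | 3 | the group $E_8$, EVIII | Props. 11, 13 |
| compact irreducible, type $A_2,G_2,F_4,E_6,E_7$ | 2 | $SU(3)$, $SU(3)/SO(3)$, $G_2$ | Props. 11, 13 |
| all others | 1 | hyperbolic spaces, $S^2\times S^2$, Grassmannians of rank $\ge2$ | Props. 7, 9, 13 |

Table 1: The order up to which derivatives are free.

**Example 1** *On $S^2\times S^2$, take a smooth kernel whose Legendre coefficient of bidegree $(l,l')$ is positive iff $|l-l'|\le1$. By Proposition 7 it interpolates values and gradients. But if $l$ and $l'$ are both even, then $l=l'$. So the sum of $(\Delta_1-\Delta_2)\delta_x$ over the four points $x=(\pm o_1,\pm o_2)$ is invisible.*

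## 3. Localization of Invisible Distributions

In this section $k\in\mathscr C^{(m,m)}$ is invariant. We first express invisibility through $\Lambda$.

**Lemma 3** *A distribution $D\in\mathcal M_\delta^m$ is invisible iff $\Lambda$-almost every $\pi$ misses it.*

**Proof** Let $h_n\in\mathscr C_c^\infty(G)$ be an approximate identity and $D_n=\int h_n(g)\,gD\,dg$. Each $D_n$ is a compactly supported measure, so (2) gives $\|D_n\|_k^2=\int\|\hat D_n(\pi)\|^2d\Lambda(\pi)$. The space $\mathcal H_k\subset\mathscr C^m$ is $G$-invariant, and $D_n(f)\to D(f)$ for $f\in\mathscr C^m$. Hence $D$ is invisible iff all $D_n$ are. Likewise, $\pi$ misses $D$ iff it misses all $D_n$. ■

The next lemma prevents cancellation between different points. It is proven in Appendix A.1.

**Lemma 4 (Independence of Jets)** *Let $\mathcal X$ be simply connected and irreducible, compact or not, and let $x_1,\dots,x_n$ lie in distinct $Z$-orbits. There exists $N<\infty$ such that, whenever $\dim\pi>N$, the subspaces*
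$$J_j=\{\hat D(\pi):D\in\mathcal M_\delta^m\text{ supported at }x_j\},\qquad j=1,\dots,n,$$
*are linearly independent.*

**Theorem 5 (Localization)** *The following are equivalent.*

*(i) $k$ is s.p.d. over $\mathcal M_\delta^m$.*

*(ii) For every nonzero $D\in\mathcal M_\delta^m$ supported in $oZ$ and every $N<\infty$,*
$$\Lambda\{\pi: d(\pi)>N,\ \hat D(\pi)\ne0\}>0.$$

**Proof** Suppose that $D\neq0$ is invisible. Write $D=\sum_tD_t$, where the $D_t\ne0$ live on distinct $Z$-orbits. A $Z$-orbit corresponds to a tuple $(O_1,\dots,O_s)$ of central orbits in the factors $\mathcal X_i$. The corresponding vector $\hat D_t(\pi)$ lies in $J(O_1)\otimes\dots\otimes J(O_s)$, where $J(O_i)$ is the space of Lemma 4 for $\pi_i$ at a point of $O_i$. By (1), it does not depend on that point.

Apply Lemma 4 in each factor. For some $N$, these tensor products are independent whenever $d(\pi)>N$. So almost every such $\pi$ misses each $D_t$, and a translate of $D_t$ violates (ii).

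Conversely, suppose that $D$ and $N$ violate (ii). The group $G_i$ has finitely many irreducible representations of dimension at most $N$. Pick elements $g_l\in G_i$ that send the base point to distinct central orbits. If there are enough of them, some nonzero $\nu_i=\sum_lc_l\delta_{g_l}$ acts by zero in all these representations. Then $\nu_1*\dots*\nu_s*D$ is a nontrivial combination of translates of $D$ with disjoint supports, so it is nonzero. By (1), almost every $\pi$ misses it. ■

## 4. When Are Gradients Free?

### 4.1. Spaces That Split Off a Line

On $\mathbb R$, we let $\mathcal H_k$ consist of functions whose derivative is integrated exactly by the trapezoidal rule on $[-1,1]$.

**Proposition 6** *If $\mathcal X=\mathbb R\times\mathcal Y$, some smooth invariant s.p.d. kernel is not s.p.d. over $\mathcal M_\delta^1$.*

**Proof** The positive roots of $\tan\xi=\xi$ are $\xi_n=(n+\frac12)\pi-\varepsilon_n$, with $0<\varepsilon_n\to0$. Let $k_0(x,y)=\sum_n2^{-n}\cos\xi_n(x-y)$. The distribution
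$$D(f)=f'(1)+f'(-1)-f(1)+f(-1)$$
sends $e^{i\xi x}$ to $2i(\xi\cos\xi-\sin\xi)$, so it is invisible.

Suppose that $\sum_jc_j\delta_{x_j}\neq0$ is invisible, so that $\sum_jc_je^{i\xi_nx_j}=0$ for all $n$. Put $A_r(n)=\sum_jc_jx_j^re^{i(n+1/2)\pi x_j}$. By Vandermonde's determinant there is a least $r$ with $A_r\not\equiv0$. Expanding in $\varepsilon_n$ gives
$$0=(-i\varepsilon_n)^rA_r(n)/r!+O(\varepsilon_n^{r+1}),$$
so $A_r(n)\to0$. But $A_r$ is a nonzero finite sum of unimodular exponentials in $n$, so $|A_r|^2$ has a positive Cesàro mean. Hence $k_0$ is s.p.d.

Now multiply $k_0$ by a heat kernel of $\mathcal Y$, which is s.p.d. because the heat semigroup is injective. The product is s.p.d., since its Gram matrices on grids are Kronecker products, and $D\otimes\delta_y$ is invisible. ■

### 4.2. All Other Spaces

From now on $Z$ is compact, so its character group $\hat Z$ is finitely generated. A *class* is a set
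$$C=\{\pi\in\widehat{\mathcal X}:\chi_\pi|_F=\chi\},$$
where $F\subset Z$ is a finite subgroup and $\chi$ is a character of $F$. Equivalently, $\chi_\pi$ ranges over a coset of a finite-index subgroup of $\hat Z$. On $S^2$, the minimal classes are the even and the odd degrees. By (1),
$$e_CD:=\frac1{|F|}\sum_{z\in F}\overline{\chi(z)}\,Dz\qquad\text{satisfies}\qquad\widehat{e_CD}=1_C\hat D.\tag{3}$$
If $D\ne0$ is supported at $o$, then $e_CD\ne0$, because $Z$ acts freely. Call $C$ *essential* for $k$ if $\Lambda\{\pi\in C:d(\pi)>N\}>0$ for all $N<\infty$.

**Proposition 7** *Let $Z$ be compact and $k\in\mathscr C^{(m,m)}$ be invariant. Suppose that $m\le1$, or that $\mathcal X$ is a flat torus. The following are equivalent.*

*(i) $k$ is s.p.d.*

*(ii) Every class is essential.*

*(iii) $k$ is s.p.d. over $\mathcal M_\delta^m$.*

The proof is in Appendix A.2. The difference from $\mathbb R$ is arithmetic: the flat frequencies now lie in a lattice, and a nonzero exponential polynomial on a lattice has no zero on some congruence class. On a hyperbolic space, the proposition shows that every nonconstant invariant $\mathscr C^{(1,1)}$ kernel interpolates values and gradients.

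All our remaining counterexamples come from the next lemma.

**Lemma 8** *Let $0\neq D\in\mathcal M_\delta^m$ be supported at $o$, and let $C$ be a class. Suppose that every class contained in $C$ has elements of arbitrarily large depth that miss $D$. Then some smooth invariant s.p.d. kernel is not s.p.d. over $\mathcal M_\delta^m$.*

**Proof** Each character of $Z$ occurs at arbitrarily large depth (B2). So, by (3), every class has elements of arbitrarily large depth that miss $e_CD$. There are countably many classes. Choose a sequence of such elements in each, and give them positive weights that decrease fast enough to make (2) smooth. This kernel is s.p.d. by Proposition 7, and $e_CD$ is invisible. ■

Applying it to combinations of partial Laplacians gives the following (Appendix A.3).

**Proposition 9** *Let $Z$ be compact, and let $\mathcal X$ be neither a flat torus nor compact irreducible. Then some smooth invariant s.p.d. kernel is not s.p.d. over $\mathcal M_\delta^2$.*

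## 5. Compact Irreducible Spaces

Here $\mathcal X$ is compact irreducible. Then $Z$ is finite, and only finitely many $\pi$ have depth below a given bound. The problem reduces to a single point.

**Lemma 10** *If every nonzero $D\in\mathcal M_\delta^m$ supported at $o$ is missed by only finitely many $\pi$, then $m$ is free. Otherwise, some smooth invariant s.p.d. kernel fails at order $m$.*

**Proof** Let $k$ be s.p.d., and let $D=\sum_{z\in Z}D_zz\neq0$ with each $D_z$ supported at $o$. By Fourier inversion on $Z$, some $D_\chi=\sum_z\chi(z)D_z$ is nonzero. On the class $\{\chi_\pi=\chi\}$ we have $\hat D=\hat D_\chi$, and this class is essential. If only finitely many $\pi$ miss $D_\chi$, condition (ii) of Theorem 5 follows.

If infinitely many $\pi$ miss some $D\neq0$ supported at $o$, then infinitely many of them share a character. Apply Lemma 8 to its class. ■

### 5.1. Lower Bound

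Let $2e$ be the least even degree in which the Weyl group has a homogeneous invariant that is not a multiple of a power of the norm. In rank one there is none, and $e=\infty$. The degrees of the basic invariants (B3) give $e=3$ for $A_2,G_2,F_4,E_6,E_7$, and $e=4$ for $E_8$.

**Proposition 11** *Every order $m<e$ is free.*

**Proof** Let $D\neq0$ be supported at $o$ and have exact order $j<e$. Its principal symbol $\sigma$ is a nonzero homogeneous polynomial of degree $j$ on $\mathfrak p$. The polynomial $\int_K|\sigma(\kappa x)|^2d\kappa$ is nonzero, $K$-invariant and of degree $2j$. By Chevalley's theorem (B3) it equals $c|x|^{2j}$ with $c>0$. So the $K$-translates of $\sigma$ have no common zero in $\mathfrak p\setminus\{0\}$.

Let $E$ be the finite-dimensional span of the $K$-translates of $D$. The numbers $(gD')(f)$, for $g\in G$ and $D'\in E$, define a section $Pf$ of the bundle over the universal cover associated with $E^*$. The operator $P$ has order $j$, and we have just shown that its symbol is injective. Thus $P^*P$ is elliptic on a compact manifold, and $\ker P$ is finite-dimensional.

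If $\pi$ misses $D$, then $\langle v_\pi(\cdot),v\rangle\in\ker P$ by (1). These functions are linearly independent, so there are finitely many such $\pi$. Apply Lemma 10. ■

### 5.2. Upper Bound

We look for a distribution that is missed by a whole ray of representations. Call $H\in\mathfrak p\setminus\{0\}$ *rational* if the eigenvalues of $\operatorname{ad}H$ are commensurable. By (B3), $H$ has a positive multiple $\mu$ such that all the highest weight modules $V_{n\mu}$ belong to $\widehat{\mathcal X}$. Let $\mathfrak k_H$ be the centralizer of $H$ in $\mathfrak k$.

**Lemma 12** *Let $H$ be rational. Suppose that $S^m\mathfrak p_{\mathbb C}$ has a nonzero $\mathfrak k$-submodule $\tau$ with no nonzero $\mathfrak k_H$-fixed vector. Then all $V_{n\mu}$ miss some nonzero $D\in\mathcal M_\delta^m$ supported at $o$.*

**Proof** A highest weight vector of $V_{n\mu}$ generates it under $\mathfrak k$, by the Iwasawa decomposition. The centralizer of $H$ acts on this vector through a multiple of $\langle H,\cdot\rangle$, which vanishes on $\mathfrak k_H$. Projecting the vector shows that every irreducible $\mathfrak k$-submodule of $V_{n\mu}$ has a nonzero $\mathfrak k_H$-fixed vector.

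The distributions of order at most $m$ at $o$ form the $\mathfrak k$-module $\bigoplus_{j\le m}S^j\mathfrak p_{\mathbb C}$. The map $D\mapsto\hat D(\pi)$ is equivariant, so it vanishes on $\tau$. ■

**Proposition 13** *If $\mathcal X$ has rank at least two, some smooth invariant s.p.d. kernel fails at order $m(\mathcal X)+1$, with $m(\mathcal X)$ as in Table 1.*

The proof is in Appendix A.4. Lemma 12 settles all the spaces with $m(\mathcal X)=1$, and EIX. For the others we construct cubic or quartic identities in the enveloping algebra. This completes the proof of Theorem 2.

## 6. Conclusion

### 6.1. Related Literature

Interpolation of distributional data by kernels is classical on $\mathbb R^d$ (Narcowich and Ward, 1994), on spheres (Menegatto and Peron, 1996) and on compact manifolds (Narcowich, 1995; Dyn et al., 1999). The usual sufficient conditions ask for an integrable kernel (Wendland, 2004, Thm. 16.4) or for positivity of all Fourier coefficients. On symmetric spaces of compact type, the latter is equivalent to universality (Said et al., 2026), which is much stronger than strict positive definiteness.

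Strict positive definiteness without derivatives has been characterized on spheres (Chen et al., 2003), compact two-point homogeneous spaces (Barbosa and Menegatto, 2015), products of spheres (Guella et al., 2016) and compact abelian groups (Emonds and Führ, 2011); see also Guella and Jäger (2023). The case $m=0$ of Proposition 7 is a criterion of this kind, and serves here only as a tool. We know of no earlier work that asks how far such criteria carry over to derivatives.

Several ingredients are borrowed. The argument on locally finite elements in Appendix A.1 is due to Fernando (1990) and Kac (1990). The reduction to a finite field in Appendix A.2 is the device behind Malcev's residual finiteness theorem. Averaging $|\sigma|^2$ in Proposition 11 is a standard step for spherical designs (Delsarte et al., 1977). Equation (4) is a characteristic identity of the kind studied by Gould (1985) and Oda and Oshima (2006).

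### 6.2. Future Work and Closing Remarks

For finite supports, the passage from measures to distributions depends on the geometry of the space, and Theorem 2 determines it on all symmetric spaces. General homogeneous spaces behave differently. On the unit sphere of $\mathbb C^n$, $n\ge2$, the kernel $e^{\langle x,y\rangle}$ is $U(n)$-invariant and s.p.d., yet the tangential Cauchy–Riemann derivatives give invisible distributions of order one. We leave open which free orders occur in that generality.

## Appendix A. Proofs

### A.1. Proof of Lemma 4

Let $U$ be the enveloping algebra of $\mathfrak g_{\mathbb C}$, and let $\mathfrak k^j$ be the isotropy algebra of $x_j$. The $\mathfrak k^j$ are distinct, because the points lie in distinct $Z$-orbits. They are maximal subalgebras (B1), so any two of them generate $\mathfrak g$.

*Step 1. A finitely generated $U$-module on which two of the $\mathfrak k^j$ act locally finitely is finite-dimensional.*

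Let $L\subset\mathfrak g$ be the span of the elements that act locally finitely. If $Y$ acts locally finitely, then $e^{tY}$ is defined on the module, and $e^{tY}Y'e^{-tY}$ is the action of $e^{t\operatorname{ad}Y}Y'$. So $L$ is stable under $\operatorname{ad}Y$. It therefore contains the Lie algebra generated by the two subalgebras, which is $\mathfrak g$.

Thus $\mathfrak g$ has a basis $Y_1,\dots,Y_r$ of locally finite elements. By the Poincaré–Birkhoff–Witt theorem, $Uw=\mathbb C[Y_1]\cdots\mathbb C[Y_r]w$ is finite-dimensional for every vector $w$.

*Step 2. A module that does not depend on $\pi$.*

The distributions supported at $x_j$ form a $U$-module $M_j$. The algebra $\mathfrak k^j$ does not raise their order, so it acts locally finitely. Let $I_j$ be the left ideal that annihilates all elements of $M_j$ of order at most $m$. Then $U/I_j$ embeds in a finite sum of copies of $M_j$, so $\mathfrak k^j$ acts locally finitely on it too. Put
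$$I'=I_2\cap\dots\cap I_n,\qquad Q=U/(I_1+I').$$

The chain $U\supset I_2\supset I_2\cap I_3\supset\dots\supset I'$ induces a finite filtration of $Q$. Each successive quotient is a subquotient both of $U/I_1$ and of some $U/I_j$ with $j\ge2$. It is finitely generated because $U$ is Noetherian. By Step 1, $\dim Q<\infty$.

*Step 3. Conclusion.*

By (1), $D\mapsto\hat D(\pi)$ is a $U$-homomorphism into the smooth vectors of $\pi$. Let $0\ne w\in J_1\cap(J_2+\dots+J_n)$. Both $I_1$ and $I'$ annihilate $w$, so $\dim Uw\le\dim Q$. A finite-dimensional $\mathfrak g$-stable space of smooth vectors is $G$-stable. By irreducibility, $\dim\pi\le\dim Q$. Repeat this with each index in place of $1$, and take for $N$ the largest bound. ■

### A.2. Proof of Proposition 7

Clearly (iii) implies (i). Theorem 5, applied at order $0$ to $e_C\delta_o$, shows that (i) implies (ii). For the last implication, let $0\ne D\in\mathcal M_\delta^m$ be supported in $oZ$. By Theorem 5, it suffices to find a class in which no $\pi$ of depth greater than $1$ misses $D$.

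*Step 1. Reduction to an exponential polynomial.* The flat frequency $\xi$ of $\pi$ is the differential of $\chi_\pi$, and we write it $\xi(\chi_\pi)$. We claim that there is a finite sum
$$E(\chi)=\sum_z\chi(z)\,p_z(\xi(\chi)),\qquad\chi\in\hat Z,$$
with polynomials $p_z$ not all zero, such that $E(\chi_\pi)=0$ whenever $d(\pi)>1$ and $\pi$ misses $D$.

On a torus, take $E=\hat D$. If $m\le1$, then
$$\hat D(\pi)=\Big(\sum_z\chi_\pi(z)(c_z+i\xi\cdot w_z)\Big)v+\sum_{i=1}^s\pi\Big(\sum_z\chi_\pi(z)Y_{z,i}\Big)v,$$
where $c_z\in\mathbb C$, $w_z\in\mathbb C^a$ and $Y_{z,i}\in(\mathfrak p_i)_{\mathbb C}$ are not all zero. These $s+1$ terms are orthogonal, since $\mathfrak p_i$ has no $K_i$-fixed vector.

On $\mathfrak p_i$, the Hermitian form $\langle\pi(Y)v,\pi(Y')v\rangle$ is symmetric, because $[Y,Y']\in\mathfrak k_i$ annihilates $v$. It is thus real and $K_i$-invariant, hence a multiple of the metric. The multiple is positive unless $\pi_i$ is trivial. So $Y\mapsto\pi(Y)v$ is injective on $(\mathfrak p_i)_{\mathbb C}$ when $d(\pi)>1$. We can therefore take for $E$ either the first coefficient or a coordinate of some $\sum_z\chi(z)Y_{z,i}$.

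*Step 2. A class without zeros.* The function $E$ is the Fourier transform of a nonzero distribution on $Z$, so $E(\chi_0)\ne0$ for some $\chi_0$. Let $\chi_1,\dots,\chi_r$ generate $\hat Z$. Let $\mathcal R\subset\mathbb C$ be the ring generated by the coefficients of the $p_z$, the coordinates of the $\xi(\chi_j)$, the numbers $\chi_j(z)^{\pm1}$, and $1/E(\chi_0)$.

This ring is finitely generated, so its quotient by a maximal ideal is a finite field, say with $q$ elements. Put $t=q(q-1)$. In this field, every $\psi\in\hat Z$ satisfies $\psi(z)^t=1$ and $\xi(\psi^t)=t\,\xi(\psi)=0$. So $E(\chi_0\psi^t)$ has the same image as the unit $E(\chi_0)$. Hence $E$ has no zero on $\{\chi_0\psi^t:\psi\in\hat Z\}$, which is a coset of a finite-index subgroup. ■

### A.3. Proof of Proposition 9

Let $\Delta_i$ be the Laplacian of $\mathcal X_i$. In each case we apply Lemma 8 to $D(f)=Pf(o)$, for an operator $P$ of order two.

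*(a) Some factor, say $\mathcal X_1$, is noncompact.* Fix a nontrivial spherical $\pi_1$, on which $-\Delta_1$ has eigenvalue $\lambda$. Take $P=\Delta_1+\lambda$ and $C=\widehat{\mathcal X}$. Since $\dim\pi_1=\infty$ and $\mathcal X_1$ has trivial center, every character of $Z$ occurs at arbitrarily large depth with this first factor.

In the other cases all the $\mathcal X_i$ are compact. For each, choose a nonzero spherical weight $\mu_i$ with trivial central character. By Casimir's formula, $-\Delta_i$ acts on $V_{n\mu_i}$ by $\alpha_in(n+r_i)$, where $\alpha_i>0$ and $r_i$ is a positive rational number. Replacing $\mu_i$ by $t\mu_i$ replaces $r_i$ by $r_i/t$.

*(b) $s\ge2$.* Rescale so that $r_1=r_2$, and take $P=\alpha_2\Delta_1-\alpha_1\Delta_2$. Let $C$ consist of the $\pi$ whose character is trivial on the centers of $\mathcal X_1$ and $\mathcal X_2$. Each such character occurs at arbitrarily large depth with $(\pi_1,\pi_2)=(V_{n\mu_1},V_{n\mu_2})$, and these representations miss $D$.

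*(c) $s=1$ and $a\ge1$.* Let $C$ consist of the $\pi$ whose character is trivial on the center of $\mathcal X_1$. Their flat frequencies form a lattice $\Xi\subset\mathbb R^a$. Choose a linear form $\ell$ with $\ell(\Xi)=\mathbb Z$, and take
$$P=\Delta_1+\alpha_1\,\ell(-i\partial)\big(\ell(-i\partial)+r_1\big).$$
Then $e^{i\xi}\otimes V_{\ell(\xi)\mu_1}$ misses $D$ whenever $\xi\in\Xi$ and $\ell(\xi)\ge1$. On every coset of a finite-index sublattice, $\ell$ is unbounded above. ■

### A.4. Proof of Proposition 13

By Lemma 10, we need a nonzero distribution at $o$, of order at most $m(\mathcal X)+1$, that is missed by infinitely many $\pi$. All our families are rays, so the construction depends only on the universal cover. We go through Cartan's list. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian.

**Order two.** The spaces of rank at least two whose type is not $A_2,G_2,F_4,E_6,E_7$ or $E_8$ are Hermitian or appear in Table 2. We apply Lemma 12.

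| Space | $\mathfrak p$ | $H$ | $\tau\subset S^2\mathfrak p_{\mathbb C}$ | Subalgebra of $\mathfrak k_H$ |
|---|---|---|---|---|
| $SU(n)/SO(n)$, $n\ge4$ | traceless real symmetric | $\operatorname{diag}(n-1,-1,\dots,-1)$ | $(2,2,0,\dots)$ | $\mathfrak{so}(n-1)$ |
| $SU(n)$, $n\ge4$ | traceless Hermitian | same | $(1,1,0,\dots,0,-1,-1)$ | $\mathfrak{su}(n-1)$ |
| $SU(2n)/Sp(n)$, $n\ge4$ | traceless quaternionic Hermitian | same | $(1,1,1,1,0,\dots)$ | $\mathfrak{sp}(n-1)$ |
| $p$-planes in $\mathbb R^{p+q},\mathbb C^{p+q},\mathbb H^{p+q}$, $2\le p\le q$ | $p\times q$ matrices | $(I_p\ \,0)$ | traceless part of $xx^*$ | diagonal $\mathfrak{so}(p),\mathfrak{su}(p),\mathfrak{sp}(p)$ |
| $Sp(n)$, $n\ge2$ | $\mathfrak{sp}(n)$ | $iI_n$ | traceless part of $x^2$ | $\mathfrak u(n)$ |
| $SO(n)$, $n\ge7$ | $\bigwedge^2\mathbb R^n$ | $e_1\wedge e_2$ | $x\wedge x$ | $\mathfrak{so}(n-2)$ |

Table 2: Modules with no vector fixed by the subalgebra in the last column.

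In the first three rows, $\tau$ is given by its highest weight. A highest weight vector is a $2\times2$ minor in the first two rows, and a $4\times4$ Pfaffian in the third. By the interlacing branching rules, fixed vectors occur only for the weights $(j,0,\dots)$, $(j,0,\dots,0,-l)$ and $(j,l,0,\dots)$ respectively.

In the last three rows, $\tau$ is spanned by the coordinates of the indicated nonzero quadratic map. In rows four and five, a Hermitian matrix that commutes with the subalgebra is scalar. In row six, $\bigwedge^4\mathbb R^n$ is a sum of modules $\bigwedge^j\mathbb R^{n-2}$ with $2\le j\le4<n-2$, and these have no fixed vector.

In the Hermitian case, $\mathfrak p_{\mathbb C}=\mathfrak p^+\oplus\mathfrak p^-$, and a central element $J\in\mathfrak k_{\mathbb C}$ acts by $\pm1$ on $\mathfrak p^\pm$. Let $\gamma$ be the highest root, with root vectors normalized so that $H=E_\gamma-E_{-\gamma}\in\mathfrak p$. This element is conjugate to $i\gamma^\vee$, hence rational, and it commutes with $2J-\gamma^\vee$.

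On a root vector $E_\beta\in\mathfrak p^+$, the element $2J-\gamma^\vee$ acts by $2-\langle\beta,\gamma^\vee\rangle$, which is positive unless $\beta=\gamma$. So every $\mathfrak k_H$-fixed vector in $S^2\mathfrak p^+$ is a multiple of $E_\gamma^2$. In rank at least two, $S^2\mathfrak p^+$ is reducible (Schmid, 1969). Take for $\tau$ a complement of the irreducible module generated by $E_\gamma^2$.

**Order three, type $A_2$.** Identify $\mathfrak a$ with the plane $x_1+x_2+x_3=0$. All restricted roots have the same multiplicity, so their half-sum $\rho$ is a multiple of $(1,0,-1)$. The invariant $p=x_1x_2x_3$ vanishes on $\mathbb R\rho$. By (B3), some invariant operator $P$ of order three acts on $V_\lambda$ by $p(\lambda+\rho)$. So all $V_\lambda\in\widehat{\mathcal X}$ with $\lambda\in\mathbb R\rho$ miss $f\mapsto Pf(o)$.

**Order three, the space EIX.** Here $\mathfrak k=\mathfrak e_7\oplus\mathfrak{su}(2)$ and $\mathfrak p_{\mathbb C}=\mathbf{56}\otimes\mathbb C^2$. Let $\gamma$ be the highest weight of $\mathfrak p_{\mathbb C}$, which is a root of $\mathfrak e_8$, and let $H=E_\gamma-E_{-\gamma}$ as above. The standard $\mathfrak e_6\subset\mathfrak e_7$ annihilates the highest and lowest weight vectors of $\mathbf{56}$, so $\mathfrak e_6\subset\mathfrak k_H$. By (B4), as $\mathfrak e_7$-modules,
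$$S^3\mathfrak p_{\mathbb C}\supset S^2\mathbf{56}\otimes\mathbf{56}\supset\mathbf{133}\otimes\mathbf{56}\supset\mathbf{912},$$
and $\mathbf{912}$ has no $\mathfrak e_6$-fixed vector. Apply Lemma 12 to its isotypic component.

**Setup for the remaining spaces.** These are the five exceptional groups and the spaces G, FI, EI, EII, EV, EVI and EVIII. Let $\mathfrak s$ be $\mathfrak g_{\mathbb C}$, or its first simple factor for a group. In the latter case, identify $\mathfrak a$ with its projection to $\mathfrak s$. Let $\theta$ be the highest root of $\mathfrak s$, and normalize the invariant form by $(\theta,\theta)=2$. By (B3), infinitely many $\pi\in\widehat{\mathcal X}$ restrict on $\mathfrak s$ to a multiple of some $V_{n\theta}$.

It therefore suffices to find $u\in U(\mathfrak s)$, of the required degree, that acts by zero on all $V_{n\theta}$ with $n\geq1$ and whose top symbol is nonzero on $\mathfrak a$. Indeed, the symbol of $u\delta_o$ is the restriction of that of $u$ to $\mathfrak p$, so $u\delta_o\neq0$.

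Let $(X_b)$ be an orthonormal basis of $\mathfrak s$. Let $\rho$ now be the half-sum of its positive roots, and put $r=(\theta,\rho)$ and $c(\nu)=(\nu,\nu+2\rho)$. The Casimir element $\Omega=\sum X_b^2$ acts on $V_{n\theta}$ by $2n(n+r)$. For an irreducible module $V$ with highest weight $\nu_0$, put
$$T=\sum_b(X_b)_V\otimes X_b\in\operatorname{End}(V)\otimes U(\mathfrak s).$$
The symbols of $T$ and $\Omega$ at $x$ are $x_V$ and $(x,x)$.

Let $\mathfrak l$ be the centralizer of $\theta^\vee$. By (B4), each component of $V\otimes V_{n\theta}$ is some $V_{n\theta+\nu}$, where $\nu$ is an $\mathfrak l$-highest weight of $V$. On it, $T$ acts by
$$\tfrac12\big(c(n\theta+\nu)-c(n\theta)-c(\nu_0)\big)=n(\theta,\nu)+\tfrac12\big(c(\nu)-c(\nu_0)\big).$$

**Order three, $\mathfrak s=\mathfrak g_2,\mathfrak f_4,\mathfrak e_6,\mathfrak e_7$.** Take $V$ of dimension $7,26,27,56$ respectively. By (B4), $\theta^\vee$ has eigenvalues $1,0,-1$ on $V$, with $\mathfrak l$-irreducible eigenspaces. The outer two have highest weights $\nu_0$ and $\nu_0-\theta$. So the possible eigenvalues of $T$ are $n$, $-n-r$ and a constant $t_0$ independent of $n$. Since $(T-n)(T+n+r)=T^2+rT-\Omega/2$, we obtain
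$$(T-t_0)\big(T^2+rT-\tfrac12\Omega\big)=0\quad\text{on }V\otimes V_{n\theta}.\tag{4}$$

The left side is a matrix over $U(\mathfrak s)$ that does not depend on $n$. Its cubic symbol is $x_V^3-\frac12(x,x)x_V$. Let $\nu$ be a weight of $V$ that is nonzero on $\mathfrak a$. The eigenvalue $\nu(x)\big(\nu(x)^2-\frac12(x,x)\big)$ is a nonzero polynomial on $\mathfrak a$, because $(x,x)$ is definite there and $\dim\mathfrak a\ge2$. So some matrix entry of (4) is the required $u$.

**Order four, $\mathfrak s=\mathfrak e_8$.** Take $V=\mathfrak s$, so that $r=29$ and $\mathfrak l=\mathbb C\theta^\vee\oplus\mathfrak e_7$. Let $\alpha$ be the simple root not orthogonal to $\theta$, and let $\theta'$ be the highest root of $\mathfrak e_7$, which has height $17$. The $\mathfrak l$-highest weights each have multiplicity one, and give these eigenvalues:

| $\nu$ | $\theta$ | $\theta-\alpha$ | $\theta'$ | $0$ | $-\alpha$ | $-\theta$ |
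|---|---|---|---|---|---|---|
| $T$ | $2n$ | $n-1$ | $-12$ | $-30$ | $-n-30$ | $-2n-58$ |

Define equivariant maps between $\mathfrak s\otimes V_{n\theta}$ and $V_{n\theta}$ by $B(Y\otimes w)=Yw$ and $B'w=\sum X_b\otimes X_bw$. Since $BB'=\Omega$, the operator $B'B$ acts by $\Omega$ on the component $\nu=0$ and by zero on the others. Put
$$R=(T+12)\Big((T+1)(T+30)-\tfrac12\Omega\Big)-9B'B.$$
The first term vanishes for $\nu=\theta-\alpha,\theta',-\alpha$, and equals $9\Omega$ for $\nu=0$. So the image of $R$ lies in $V_{(n+1)\theta}\oplus V_{(n-1)\theta}$.

One more derivative removes both components. Let $q$ be the equivariant projection of $\mathfrak s\otimes\mathfrak s$ onto $W=\mathbf{3875}\subset S^2\mathfrak s$, and define the equivariant map
$$A:\mathfrak s\otimes V_{n\theta}\to W\otimes V_{n\theta},\qquad A(Y\otimes w)=\sum_bq(Y\otimes X_b)\otimes X_bw.$$
An $\mathfrak l$-highest vector of weight $\pm\theta$ is fixed by $\mathfrak e_7$. By (B4), all $\mathfrak e_7$-fixed vectors of $W$ have weight zero. So $V_{(n\pm1)\theta}$ does not occur in $W\otimes V_{n\theta}$, and $AR=0$ on $\mathfrak s\otimes V_{n\theta}$.

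Again $AR$ is a matrix over $U(\mathfrak s)$ that does not depend on $n$. For both spaces, the group $E_8$ and EVIII, $\mathfrak a_{\mathbb C}$ is a Cartan subalgebra. At $x\in\mathfrak a_{\mathbb C}$, the quartic symbol of $AR$ sends a root vector $E_\beta$ to
$$\beta(x)\big(\beta(x)^2-\tfrac12(x,x)\big)\,q(E_\beta\otimes x).$$
The scalar factor is a nonzero polynomial. Suppose that $q(E_\beta\otimes x)=0$ for all $\beta$ and $x$. Then every $E_\beta$ annihilates $q(x\otimes x)$, so this vector is invariant and hence zero. The conjugates of $\mathfrak a_{\mathbb C}$ are dense in $\mathfrak s$, so $q$ would vanish on $S^2\mathfrak s$, which is false. Thus some entry of $AR$ is the required $u$. ■

## Appendix B. Background Material

**(B1) Structure** (Helgason, 1978; Wolf, 2011, Sec. 8.3). Take for $G_i$ the identity component of the isometry group of $\mathcal X_i$. It is semisimple, and $K_i$ is compact and connected. The real $K_i$-module $\mathfrak p_i$ is irreducible and nontrivial, so $\mathfrak k_i$ is a maximal subalgebra.

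The group $Z_i=N_{G_i}(K_i)/K_i$ is finite and abelian, and trivial if $\mathcal X_i$ is noncompact. The space $\mathcal X$ is the quotient of its universal cover by a discrete subgroup $\Gamma$ of $\mathbb R^a\times\prod Z_i$, and we define $Z=(\mathbb R^a\times\prod Z_i)/\Gamma$. This group is compact iff the projection of $\Gamma$ spans $\mathbb R^a$, which holds iff $\mathcal X$ does not split off a line.

**(B2) Spherical representations** (Helgason, 1984; Wolf, 2007). These are the irreducible unitary representations of $G$ with a nonzero $K$-fixed vector, which is unique up to scale. The set $\widehat{\mathcal X}$ consists of those whose character is trivial on $\Gamma$. Formula (2) is the Bochner–Godement theorem on the universal cover. Its measure lives on $\widehat{\mathcal X}$ because $k(o\gamma,o)=k(o,o)$ for $\gamma\in\Gamma$.

For compact $\mathcal X_i$, each $Z_i$-isotypic part of $L^2(\mathcal X_i)$ is infinite-dimensional, so each character occurs for infinitely many $\pi_i$. For noncompact $\mathcal X_i$, nontrivial spherical representations exist and are infinite-dimensional. Hence each character of $Z$ occurs at arbitrarily large depth.

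**(B3) Compact irreducible spaces** (Helgason, 1978, Ch. X; 1984, Chs. II and V). By the Cartan–Helgason theorem, every rational dominant direction in $\mathfrak a$ contains a spherical highest weight $\mu$. If $V_\mu$ has character $\chi$, then $V_{n\mu}$ is spherical with character $\chi^n$. So a multiple of $\mu$ has trivial character. For the spaces G, FI, EI, EII, EV, EVI and EVIII, the Satake diagrams show that the highest root is such a direction. For a group, the spherical representations are the $V_\lambda\otimes V_\lambda^*$.

By Chevalley's theorem, restriction identifies the $K$-invariant polynomials on $\mathfrak p$ with the Weyl-invariant polynomials on $\mathfrak a$. By Harish-Chandra's theorem, each such polynomial $p$ gives an invariant differential operator of order $\deg p$ that acts on $V_\lambda$ by $p(\lambda+\rho)$. The basic invariants have the following degrees.

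| $A_2$ | $G_2$ | $F_4$ | $E_6$ | $E_7$ | $E_8$ |
|---|---|---|---|---|---|
| 2, 3 | 2, 6 | 2, 6, 8, 12 | 2, 5, 6, … | 2, 6, 8, … | 2, 8, 12, … |

The spaces other than groups with an exceptional type are G (type $G_2$); FI, EII, EVI, EIX (type $F_4$); EI (type $E_6$); EV (type $E_7$); and EVIII (type $E_8$).

**(B4) Tensor products and branching.** The multiplicity of $V_{\lambda+\nu}$ in $V\otimes V_\lambda$ is the dimension of the space of weight-$\nu$ vectors of $V$ annihilated by $E_\alpha^{\langle\lambda,\alpha^\vee\rangle+1}$ for all simple roots $\alpha$ (Parthasarathy et al., 1967). For $\lambda=n\theta$, such vectors are $\mathfrak l$-highest.

The following decompositions are tabulated in McKay and Patera (1981) and Slansky (1981). Under the $\mathfrak{sl}_2$ of the highest root and its centralizer,
$$\begin{aligned}
\mathbf 7&=(2,2)+(1,3),&\mathbf{26}&=(2,6)+(1,14),\\
\mathbf{27}&=(2,6)+(1,15),&\mathbf{56}&=(2,12)+(1,32),
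\end{aligned}$$
$$\mathbf{248}=(3,1)+(2,56)+(1,133),$$
$$\mathbf{3875}=(1,1)+(1,1539)+(2,56)+(2,912)+(3,133).$$
For $\mathfrak e_7$, we have $S^2\mathbf{56}=\mathbf{133}+\mathbf{1463}$ and $\mathbf{133}\otimes\mathbf{56}=\mathbf{56}+\mathbf{912}+\mathbf{6480}$. Under $\mathfrak e_6$,
$$\mathbf{912}=\mathbf{351}+\overline{\mathbf{351}}+\mathbf{78}+\mathbf{78}+\mathbf{27}+\overline{\mathbf{27}}.$$
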